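# THE NOISE LIMIT OF ALIGNMENT FOR NONLINEAR DIMENSIONALITY REDUCTION ON DEFORMED GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment assembles global coordinates for $N$ points from local coordinates on small overlapping patches, each known only up to a rigid motion. We determine how large the errors in the local coordinates may be. We assume that the points form a bi-Lipschitz deformation of a $d$-dimensional grid, that the patches are blocks of a fixed size, and that the rigid motions may include reflections. The errors are independent Gaussians of known standard deviation $\sigma$, in units of the grid spacing. We prove that the global coordinates can be recovered, with a worst-case error that is asymptotically negligible relative to the diameter, if and only if $\sigma\le N^{o(1)}$. Thus no fixed noise level prevents recovery, while every positive power of $N$ does. For $\log\sigma\ge\sqrt{\log N}$, the best relative error is $\exp(-\Theta(\log N/\log\sigma))$ up to constant factors.

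**1. Introduction.** Many methods of manifold learning work in two stages. They compute coordinates on small patches of the data, and then align the patches. Local Tangent Space Alignment [20] is a leading example. Ye, Zha and Li [18] proved that exact local coordinates on a fully overlapped covering determine the global ones up to a rigid motion. They also observed that, without full overlap, part of the configuration may be folded back with no change in the local data [18, Remark 2.1]. They left open how the reconstruction error depends on errors in the local coordinates.

Later work studied the null space and spectral gap of the alignment matrix [7, 11, 19], and the stability of rigid alignment and lateration [2, 6, 8]. These are perturbation results, which are useful when each patch is accurate. They do not say how much noise the problem itself can tolerate.

We study this question for points $\tau_j\in\mathbb R^d$, indexed by $j\in\{0,\dots,L\}^d$, with $N=(L+1)^d$. For each patch $x$ we observe

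$$\Theta_x=V_xT_x+t_xe^T+\sigma\Xi_x. \tag{1.1}$$

The columns of $T_x$ are the points of the patch. The orthogonal matrix $V_x$ and the vector $t_x$ are unknown, and the entries of all the $\Xi_x$ are independent standard Gaussians.

Related problems suggest conflicting answers. If the $V_x$ are known, the problem is linear, and noise as large as a small power of $N$ is harmless [4]. For repeated observations of a single cloud, on the order of $\sigma^4$ observations suffice even with unknown $V_x$ [13]. On the other hand, synchronizing the elements of a compact group on a grid is impossible above a fixed noise level. For rotations on a planar grid it is impossible even at small noise [1].

The answer for (1.1) differs from all of these. Let $\mathcal E$ be the minimax error over bi-Lipschitz deformations of the grid, divided by $L$ (Definition 2.2), and put

$$\kappa=\frac{\log N}{\log(\sigma+\log N)}.$$

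Our main result is

$$c\exp\Big(-C\kappa\log\Big(2+\frac{\kappa}{\log\sigma}\Big)\Big)\ \le\ \mathcal E\ \le\ Ce^{-c\kappa}. \tag{1.2}$$

The upper bound holds for every $\sigma>0$. The lower bound holds once $\sigma$ exceeds a fixed power of $\log N$. In particular, the global shape can be recovered when the noise is so large that no individual patch is recognizable. However, as $\sigma\to\infty$, a small relative error $\epsilon$ requires $\sigma^{\Theta(\log(1/\epsilon))}$ points. For $d=1$ the upper bound is sharp, up to the constants, at every fixed noise level as well.

The lower bound comes from the folds of [18]. Every configuration in our class is fully overlapped with a uniform margin, so none of them can be folded. But the law of the data is analytic in the configuration, and identities that hold at folded configurations outside the class extend approximately into it. The upper bound avoids estimating the $V_x$ altogether. It estimates a Green's function, which depends only on the local metric and determines long distances.

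Polynomial approximation and moment matching are classical tools for estimating nonsmooth functionals [5, 10], and invariant moments govern other estimation problems at high noise [3, 13]. The difficulty here is that, for $d\ge2$, the patches must fit together around every cycle, so they cannot be perturbed independently. Lemmas 2.5–2.7 overcome this.

Section 2 proves the lower bounds. Section 3 gives the reconstruction algorithm and its analysis, and Section 4 lists what remains open.

NOTATION. The vector of ones is $e$. We write $|\cdot|$ for Euclidean length or cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $d,w,K$ below.

**2. Folds and a Lower Bound on the Error.** Fix integers $d\ge1$ and $w\ge2$ and a number $K>1$, and let $L\ge w$. Divide each unit cube of $\Omega=[0,L]^d$ into $d!$ simplices in the standard way.

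DEFINITION 2.1. *A configuration $T=[\tau_j]\in\mathbb R^{d\times N}$ is admissible if the piecewise affine map $\varphi:\Omega\to\mathbb R^d$ with $\varphi(j)=\tau_j$ satisfies*

$$K^{-1}|y-z|\le|\varphi(y)-\varphi(z)|\le K|y-z|,\qquad y,z\in\Omega.$$

*The patches are the index sets $I_x=x+\{0,\dots,w\}^d$, $x\in\mathbb Z^d$, that lie in $\Omega$.*

Neighboring patches share a unit cube. The covering is therefore fully overlapped in the sense of [18].

DEFINITION 2.2. *Let $\operatorname{dist}(T,T')=N^{-1/2}\min\|T-VT'-te^T\|_F$, the minimum being over orthogonal $V$ and $t\in\mathbb R^d$. The relative minimax error is*

$$\mathcal E=L^{-1}\inf_{\hat T}\ \sup\ \mathbb E\operatorname{dist}(\hat T,T).$$

*The infimum is over all, possibly randomized, estimators based on (1.1), the index sets and $\sigma$. The supremum is over admissible $T$ and all $V_x,t_x$.*

We use the standard testing bound [16, Chapter 2]. Suppose that two priors on admissible parameters give data densities within $L^1$ distance $1$. Suppose also that they assign probability at least $0.9$ to two respective sets of configurations at mutual distance $\Delta$. Then $\mathcal E\ge c\Delta/L$.

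Since noise can always be added, $\mathcal E$ is nondecreasing in $\sigma$. If $N$ is bounded and $\sigma$ is bounded below, comparing the grid with a slight dilation of it gives $\mathcal E\ge c$. We may therefore assume throughout this section that $N$ is large.

All our priors have $t_x=-V_x\tau_x$ and $V_x=\operatorname{diag}(\pm1,1,\dots,1)$, with independent fair signs.

LEMMA 2.3. *Let $F(\mu)$ be the density of $N(\mu,\sigma^2I)$, regarded as an $L^1$-valued function of $\mu$. For an increment of length at most $R$, the Taylor remainder of $F$ after degree $q$ has norm at most*

$$(R/\sigma)^{q+1}/\sqrt{(q+1)!}\,.$$

*If also $|v|\le R$, the corresponding remainder of $\partial_vF$ has norm at most $2(R/\sigma)^{q+2}$.*

*Proof.* The derivative $\partial_{v_1}\cdots\partial_{v_p}F$ is $F$ times a Hermite polynomial. The second moment of that polynomial is the permanent of $[v_i^Tv_j/\sigma^2]$. Hence the derivative has $L^1$ norm at most $\sqrt{p!}\prod_i(|v_i|/\sigma)$. Apply Taylor's formula with integral remainder. $\square$

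These bounds are preserved by averaging over the signs. We begin with curves, where the role of a fold is easy to see.

THEOREM 2.4. *Let $d=1$ and $\sigma\ge\sigma_0>0$. Then $\mathcal E\ge ce^{-C\kappa}$, with constants that also depend on $\sigma_0$.*

*Proof.* A patch sees $w$ consecutive gaps $\tau_{j+1}-\tau_j$, up to a common sign. Form blocks of $2w+1$ variable gaps, separated by $w$ gaps equal to $1$. No patch sees two blocks. Let $F(a)$ be the data density of the patches that see a block with gap vector $a$.

Let $a_\pm$ have middle entry $\pm1$ and all other entries zero. These vectors are not admissible. They differ by a fold, and $F(a_+)=F(a_-)$.

Put $a_\pm(s)=e+s(a_\pm-e)$. These gaps are admissible for $0\le s\le\varepsilon$, where $\varepsilon$ is a small constant. For $m\ge1$, let $c_0,\dots,c_m$ be the Lagrange weights that extrapolate polynomials of degree $m$ from the points $s_i=i\varepsilon/m$ to $s=1$. Then $\sum|c_i|\le(2m/\varepsilon)^m/m!\le C^m$. Consider the signed measure

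$$\nu=\sum_ic_i\big(\delta_{a_+(s_i)}-\delta_{a_-(s_i)}\big).$$

It has total mass zero, and $\int e^Ta\,d\nu=2$. By Lemma 2.3,

$$\Big\|\int F\,d\nu\Big\|_1\le\Big(\frac{C}{\sigma\sqrt{m+1}}\Big)^{m+1}.$$

The right side is at most $N^{-2}$ if $m=\lceil C'\kappa\rceil$ with $C'$ large.

The positive and negative parts of $\nu$ have the same mass, which lies between $c$ and $C^m$. Normalize them, and draw the blocks independently from one or from the other. The two data densities are within $C/N$ in $L^1$. Under each prior, with probability at least $0.9$, the configuration is within distance $C\sqrt L$ of an equally spaced one. The two spacings are positive and differ by at least $C^{-m}$. Since $m=o(\log N)$, the testing bound gives $\mathcal E\ge cC^{-m}$. $\square$

For $d\ge2$, fixed buffers between blocks would form a rigid frame and reveal the global shape. We shall instead stretch the whole configuration continuously, and hide the stretching by changing the law of a small random perturbation.

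Let $m\ge1$ be an integer and let $\lambda\ge1$; both are chosen later. Put $r=w+2$, $M=8rm$ and $n=e^{M/\lambda}$. Define a graded sequence by

$$b_0=0,\qquad b_{i+1}-b_i=s_i:=\exp\big(\min_{a\in\mathbb Z}|i-2Ma|/\lambda\big).$$

The spacings lie in $[1,n]$ and repeat after a length $P=b_{2M}\le C\lambda n$.

Place the *node* $\beta=(i,\beta')\in\mathbb Z\times\mathbb Z^{d-1}$ at the point $(b_i,n\beta')$. Distances between nodes will always mean $\ell^\infty$ distances between their indices. For a vector $h$ of nodal values, let $\tilde h$ be its piecewise multilinear interpolant, and take

$$\tau_j=(\tilde h(j),j_2,\dots,j_d)^T.$$

Only the first row of each $\Theta_x$ depends on $h$. The joint density of these rows is $F(h)=\prod_xp_x(h)$. The factor $p_x$ depends only on the values of $h$ on a set $J_x$ of nodes of diameter at most $r$. For every real $\gamma$,

$$p_x(\gamma e\pm h)=p_x(h). \tag{2.1}$$

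At most $CN$ nodes belong to some $J_x$. We call these nodes *relevant*.

Let $\chi_\beta=\lfloor i/2M\rfloor$. This staircase jumps at the *walls* $i=2Ma$, $a\in\mathbb Z$. We use the configurations

$$h_\beta=h_\beta(t,u)=b_i+t\chi_\beta+\varepsilon s_iu_\beta,\qquad 0\le t\le\varepsilon,\quad|u_\beta|\le1. \tag{2.2}$$

The function $\tilde h(y)-y_1$ has Lipschitz constant at most $C\varepsilon$. We can therefore fix $\varepsilon$ so that all these configurations are admissible.

The *level* of wall $a$ is $\gamma_a=b_{2Ma}+ta$. Summing a geometric series gives

$$|h_\beta-\gamma_a|\le C\lambda s_i\qquad\text{if }|i-2Ma|\le M. \tag{2.3}$$

Changing at most $(Cm)^d$ nodal values, each by at most $C\lambda n$, moves the mean of the data by at most

$$R=(Cm\lambda n)^{d+1}$$

for every choice of the signs.

Call two nodes adjacent if their distance is at most $2r$. For a set $Z$ of nodes, let $\bar Z$ and $Z^+$ be its neighborhoods of radii $r$ and $2r$. If $Z$ is nonempty and connected, fix $\beta_Z\in Z$ and put

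$$v_Z=(\chi-\chi_{\beta_Z}e)\,\mathbf 1_{\bar Z}.$$

Let $\mathcal Z$ consist of the connected sets with $|Z|\le m$ such that $v_Z\ne0$ and $\bar Z$ contains a relevant node. For each of them, $\bar Z$ straddles exactly one wall $a$, and $|Z^+|\le Cm$. The adjacency graph has bounded degree, so each node lies in at most $C^m$ of the sets $Z^+$. In particular, $|\mathcal Z|\le C^mN$. From now on, $u$ is indexed by the finitely many nodes that are relevant or lie in some $Z^+$.

For $Z\in\mathcal Z$ with wall $a$, let $E_\beta$ act on functions of $h$ by substituting $\gamma_a$ for $h_\beta$. Define

$$\Lambda_Z=\prod_{\beta\in Z}(I-E_\beta)\prod_{\beta\in Z^+\setminus Z}E_\beta\ \partial_{v_Z},$$

where the derivative is applied first. This operator acts only on the variables in $Z^+$. It flattens a collar around $Z$, which is exactly the degeneracy that permits a fold. The next lemma replaces the global stretching $\partial_\chi$ by these local operations.

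LEMMA 2.5. *At every configuration (2.2),*

$$\Big\|\partial_\chi F-\sum_{Z\in\mathcal Z}\Lambda_ZF\Big\|_1\le NC^m(R/\sigma)^{m+2}.$$

*Proof.* Fix a patch $x$, and put $G_v=(\partial_vp_x)\prod_{x'\ne x}p_{x'}$. By the product rule, it suffices to bound the norm of

$$G_\chi-\sum_{Z}\ \prod_{\beta\in Z}(I-E_\beta)\prod_{\beta\in Z^+\setminus Z}E_\beta\ G_{v_Z} \tag{2.4}$$

by $C^m(R/\sigma)^{m+2}$. The symmetry (2.1) has two consequences:

(i) $G_v\equiv0$ if $v$ is constant on $J_x$.

(ii) $G_v(h)=0$ for every $v$ if $h$ is constant on $J_x$.

By (i), only sets with $\bar Z\cap J_x\ne\emptyset$ contribute to (2.4). For these, $Z^+$ lies in the neighborhood $U$ of $J_x$ of radius $2r(m+1)$. If there is no such set, then $\chi$ is constant on $J_x$ and (2.4) vanishes. Otherwise all contributing sets belong to one wall $a$, and $U$ lies within distance $7rm<M$ of that wall.

Freeze the variables outside $U$, and expand each $G_v$ to degree $m$ in the variables $h_\beta-\gamma_a$, $\beta\in U$. Expression (2.4) involves at most $C^m$ function values. By (2.3) and Lemma 2.3, the remainders contribute at most $C^m(R/\sigma)^{m+2}$. It remains to show that the Taylor polynomials cancel.

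Let $G_{v,Y}$ collect the monomials whose set of variables is exactly $Y$, where $|Y|\le m$. By (ii), $G_{v,Y}=0$ unless $Y$ meets $J_x$. The product of operators attached to $Z$ preserves these monomials if $Z$ is a connected component of $Y$, and annihilates them otherwise.

Suppose that $Y$ meets $J_x$. Then $Y\cap J_x$ lies in a single component $Z_0$, and $J_x\subset\bar Z_0$. Every other component $Z$ has $\bar Z\cap\bar Z_0=\emptyset$ and does not contribute. The contribution of $Y$ to (2.4) is therefore $G_{\chi-v_{Z_0},Y}$; this is also true if $v_{Z_0}=0$. It vanishes by (i), because $\chi-v_{Z_0}$ is constant on $\bar Z_0$. $\square$

The operators $\Lambda_Z$ evaluate $F$ outside the admissible class. We now bring the evaluations back inside. Write $F_t(u)=F(h(t,u))$. Integrals in $u$ are taken with respect to the uniform probability measure on the cube.

LEMMA 2.6. *For $Z\in\mathcal Z$ and $B=Z^+$, there is an integral operator*

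$$(W_Z(t)f)(u)=\int k_Z(t;u_B,u_B')\,f(u_B',u_{B^c})\,du_B'$$

*with a continuous real kernel, such that $|k_Z|\le(C\lambda)^{m+1}$ and $W_Z(t)1=0$. Moreover, for all $t,u$ as in (2.2),*

$$\Big\|\partial_tF_t(u)-\sum_{Z\in\mathcal Z}(W_Z(t)F_t)(u)\Big\|_1\le N(C\lambda R/\sigma)^{m+2}. \tag{2.5}$$

*Proof.* Express $\Lambda_Z$ in the variables $u_B$. By (2.3), each $E_\beta$ substitutes for $u_\beta$ a number of size at most $C\lambda$. The derivative $\partial_{v_Z}$ has coefficients of size at most $1/\varepsilon$.

Let $P_\alpha$ be the orthonormal products of Legendre polynomials on $[-1,1]^B$, and set

$$k_Z(t;u_B,u_B')=\sum_{|\alpha|\le m+1}(\Lambda_ZP_\alpha)(u_B)\,P_\alpha(u_B').$$

There are at most $2^{|B|+m+1}\le C^m$ terms. We have $|P_\alpha|\le(C\xi)^{|\alpha|}$ on the complex polydisc of any radius $\xi\ge1$. Together with Cauchy's estimate for the derivative, this gives the bound on $k_Z$.

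By construction, $W_Z$ and $\Lambda_Z$ agree on polynomials in $u_B$ of degree at most $m+1$. In particular, $W_Z1=0$. Expand $F_t$ to that degree at $u_B=0$. Lemma 2.3 gives

$$\|(W_Z-\Lambda_Z)F_t(u)\|_1\le(C\lambda)^{m+1}(R/\sigma)^{m+2}.$$

Sum over $Z$ and use Lemma 2.5, noting that $\partial_tF_t=\partial_\chi F$. $\square$

Let $\pi_t(u)$ solve the linear equation

$$\partial_t\pi_t=-\sum_{Z\in\mathcal Z}W_Z(t)^*\pi_t,\qquad\pi_0=1. \tag{2.6}$$

The operators are bounded on the continuous functions, so the solution exists and is given by its time-ordered exponential series. Since $W_Z1=0$, we have $\int\pi_t\,du=1$. The essential point is that $\pi_t$ stays positive for a time that does not depend on $N$.

LEMMA 2.7. *For a large constant $C_1$, we have $\pi_t>0$ whenever $0\le t\le t_*:=(C_1\lambda)^{-m-1}$.*

*Proof.* We use the following case of a theorem of Kotecký and Preiss [9]. Give each nonempty subset $\Gamma$ of a finite set a complex weight $z(\Gamma)$. If

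$$\sum_{\Gamma\ni\beta}|z(\Gamma)|\,e^{|\Gamma|}\le1\qquad\text{for every }\beta, \tag{2.7}$$

then the sum of $\prod z(\Gamma)$ over all families of pairwise disjoint subsets, including the empty family, is nonzero.

The series for $\pi_t(u)$ is the sum, over all finite sequences $(Z_1,\dots,Z_p)$ in $\mathcal Z$, of

$$(-1)^p\int_{0<t_1<\dots<t_p<t}\big(W_{Z_p}(t_p)^*\cdots W_{Z_1}(t_1)^*1\big)(u)\,dt_1\cdots dt_p. \tag{2.8}$$

Call a sequence linked if the intersection graph of $Z_1^+,\dots,Z_p^+$ is connected. Let $z(\Gamma)$ be the sum of (2.8) over the linked sequences with $\bigcup_iZ_i^+=\Gamma$. Different components of a sequence act on disjoint variables, so the integrand factors over the components. Summing over their interleavings also factors the time integrals. Hence $\pi_t(u)$ is exactly the sum over disjoint families described above.

Each $Z^+$ meets at most $C^m$ of these sets. Counting labelled spanning trees shows that at most $p^{p-1}C^{mp}$ linked sequences of length $p$ cover a given node. Each has $|\Gamma|\le Cmp$, and its term (2.8) has size at most $(t(C\lambda)^{m+1})^p/p!$. The left side of (2.7) is therefore at most $\sum_{p\ge1}(t(C\lambda)^{m+1})^p$, with a larger $C$. This is at most $1$ for $t\le t_*$.

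Thus $\pi_t(u)\ne0$ on $[0,t_*]$. It is real, continuous in $t$, and equal to $1$ at $t=0$. $\square$

THEOREM 2.8. *There is a constant $C_*$ such that, for $\sigma\ge(\log N)^{C_*}$,*

$$\mathcal E\ge c\exp\Big(-C\kappa\log\Big(2+\frac{\kappa}{\log\sigma}\Big)\Big).$$

*Proof.* By monotonicity we may assume $\sigma\le N$, since the bound at $\sigma=N$ is at least a positive constant. Put $\alpha=1/(12(d+2))$, and choose

$$m=\Big\lceil\frac{2\log N}{\log\sigma}\Big\rceil,\qquad\lambda=\max\Big(1,\frac{2M}{\alpha\log\sigma}\Big).$$

Then $n\le\sigma^{\alpha/2}$ and $m\lambda\le C(\log N)^2$. Take $C_1$ larger than the preceding constants, and then take $C_*$ so large that $C_1m\lambda n\le\sigma^\alpha$. The right side of (2.5) is then at most $N\sigma^{-(m+2)/2}\le1$.

By Lemma 2.7, for each $t\le t_*$ the density $\pi_t$ defines a prior on the admissible configurations $h(t,u)$. Its data density is $Q_t=\int F_t\pi_t\,du$. By (2.6),

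$$\partial_tQ_t=\int\Big(\partial_tF_t-\sum_ZW_Z(t)F_t\Big)\pi_t\,du.$$

Since $\pi_t$ is a probability density, (2.5) gives $\|Q_{t_*}-Q_0\|_1\le1$.

On the other hand, $\tilde h(j)=(1+t/P)j_1+O(n)$, uniformly in $u$. Stretching the grid by a factor $1+s$ along one axis, with $s\ge0$, moves it by exactly $s\sqrt{L(L+2)/12}$ in the distance of Definition 2.2. The supports of the priors at times $0$ and $t_*$ are therefore at distance at least $ct_*L/P-Cn$. The second term is negligible, because

$$nP/t_*\le\sigma^{\alpha(m+3)}\le N^{6\alpha}=o(L).$$

Since $n\le C^m$, the testing bound gives $\mathcal E\ge ct_*/P\ge(C\lambda)^{-m-2}$. Finally, $m\le C\kappa$ and $\lambda\le C(1+\kappa/\log\sigma)$. $\square$

REMARK 2.1. The proof uses only one unknown sign in each $V_x$, and it works for $K$ arbitrarily close to $1$. The obstruction is thus present even for nearly regular grids whose local axes are all known, apart from the direction of one of them.

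**3. Reconstruction from Noisy Patches.** We now prove the upper bound in (1.2). The plan is to estimate distances between widely separated points. This yields a coarse covering with accurate local coordinates, which can be aligned in the ordinary way.

On each simplex, put $g=(\nabla\varphi)^T\nabla\varphi$. Assign every simplex to one patch that contains it. Then $g$ is a quadratic polynomial in differences of the exact local coordinates of that patch, and it does not depend on $V_x$ or $t_x$. Define the $(d+1)\times(d+1)$ matrix field

$$A=\sqrt{\det g}\ \operatorname{diag}(1,g^{-1})\ \text{ in }\Omega,\qquad A=I\ \text{ outside }\Omega.$$

Its eigenvalues lie in $[\omega^{-1},\omega]$, where $\omega=K^{d+2}$.

For small constants $c_1$ and $c_2$, chosen below in that order, put

$$k=\lfloor c_2\kappa\rfloor,\qquad\delta=e^{-c_1k},\qquad\ell=\delta^2L,\qquad\eta=\delta^6.$$

We may assume that $k$ exceeds a large constant. Otherwise, returning the undeformed grid already gives the claimed bound.

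The *coarse points* are the points of $\ell\mathbb Z^d\cap[\delta L,(1-\delta)L]^d$. A *coarse patch* is a cubical array of $(n_0+1)^d$ coarse points. We choose the constant $n_0$ as follows. Two neighboring coarse patches share an array of $n_0^d$ points. The images of these points under $\varphi$ are $\ell/K$-separated and lie in a ball of radius $Cn_0\ell$. A slab of width $\ell$ contains at most $Cn_0^{d-1}$ of them. For large $n_0$, no such slab contains them all, and so

$$\text{the centered image of each overlap has smallest singular value at least }\ell/2. \tag{3.1}$$

Write $Du=(u,\ell\nabla u)$. Let $f_y$ be the uniform probability density on the ball of radius $\eta\ell$ about $y$. Let $u_y\in H^1(\mathbb R^d)$ be the weak solution of $D^*ADu_y=f_y$, and define

$$G_{yz}=\ell^d\int f_z\,u_y .$$

Finally, let $\gamma(|\cdot|)$ be the decaying fundamental solution of $1-\Delta$ on $\mathbb R^d$. The function $\gamma$ is smooth on $(0,\infty)$, has a strictly negative derivative, and decays exponentially together with that derivative. The use of such kernels to measure distance goes back to Varadhan [17].

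Lemma 3.2 will construct explicit polynomials $\Pi_{yz}$ in the local coordinates that approximate $G_{yz}$.

ALGORITHM 3.1. **Alignment at an arbitrary noise level.** Given the matrices $\Theta_x$ and the number $\sigma$:

1. Replace each $\Theta_x$ by $\Theta_x+\mathrm i\sigma\Xi_x'$, where $\mathrm i^2=-1$ and the $\Xi_x'$ are new independent standard Gaussian matrices.
2. For distinct $y,z$ in a common coarse patch, let $\hat G_{yz}$ be the real part of $\Pi_{yz}$ evaluated at these matrices.
3. Choose $\rho_{yz}\in[K^{-1},Kn_0\sqrt d]$ to minimize $|\gamma(\rho_{yz})-\hat G_{yz}|$. On each coarse patch, compute coordinates in $\mathbb R^d$ from the distances $\ell\rho_{yz}$ by classical scaling.
4. Align the coarse patches along a breadth-first spanning tree, fitting each to its parent by a least squares rigid motion on their overlap. Let $\hat\tau_j$ be a computed position of the coarse point nearest to $j$.

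The imaginary noise in Step 1 is Stefanski's device for removing bias [14]. We justify the steps in three lemmas. Throughout, $y$ and $z$ are distinct points of a coarse patch.

LEMMA 3.1. $|G_{yz}-\gamma(|\varphi(y)-\varphi(z)|/\ell)|\le C\eta$.

*Proof.* For $\xi\in\Omega$, put

$$v(\xi)=\ell^{-d}\int\gamma(|\varphi(\xi)-\varphi(\xi')|/\ell)\,f_y(\xi')\,d\xi'.$$

This is the pullback by $\varphi$ of the solution of $(1-\ell^2\Delta)\tilde v=\varphi_*f_y$ on $\mathbb R^d$. A change of variables in the weak formulation shows that $D^*ADv=f_y$ in the interior of $\Omega$.

Take a cutoff $\psi$ supported in the open ball of radius $\delta L$ about $y$, equal to $1$ on the ball of half that radius, and with $\ell|\nabla\psi|\le1$. On the support of $\nabla\psi$ we have $|Dv|\le C\ell^{-d}e^{-c/\delta}$. By the product rule, every $\zeta\in H^1(\mathbb R^d)$ satisfies

$$\Big|\int AD(\psi v)\cdot D\zeta-\int f_y\zeta\Big|\le C(\ell\delta)^{-d/2}e^{-c/\delta}\,\|D\zeta\|_2 .$$

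Taking $\zeta=\psi v-u_y$ gives $\|\psi v-u_y\|_2\le C(\ell\delta)^{-d/2}e^{-c/\delta}$. Since $\|f_z\|_2=C(\eta\ell)^{-d/2}$ and $\psi=1$ on the support of $f_z$,

$$\Big|G_{yz}-\ell^d\int f_zv\Big|\le C(\eta\delta)^{-d/2}e^{-c/\delta}\le C\eta.$$

The quantity $\ell^d\int f_zv$ is an average of $\gamma$ over arguments within $2K\eta$ of $|\varphi(y)-\varphi(z)|/\ell$. This last number lies in a fixed compact subinterval of $(0,\infty)$, on a neighborhood of which $\gamma$ is Lipschitz. $\square$

LEMMA 3.2. *If $c_1$ is small enough, there is a polynomial $\Pi_{yz}$ of degree at most $Ck$ in the entries of the local coordinate matrices, not depending on the unknown parameters, with the following properties.*

*(i) At the exact local coordinates, $|\Pi_{yz}-G_{yz}|\le C\eta$.*

*(ii) At every complex point whose entries are within $1$ of the exact ones,*

$$|\nabla\Pi_{yz}|\le C^k\eta^{-3d/2}\ell^{-d/2}.$$

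*Proof.* We expand about a constant reference medium, as in computational homogenization [12]. Put

$$H=D(1-\ell^2\Delta)^{-1}D^*,\qquad\phi_y=D(1-\ell^2\Delta)^{-1}f_y,\qquad B=I-A/\omega.$$

The operator $H$ is an orthogonal projection on $L^2$. By the Mikhlin multiplier theorem [15, Chapter IV], both $H$ and $D(1-\ell^2\Delta)^{-1}$ are bounded on $L^2$ and on $L^4$. By scaling, their norms do not depend on $\ell$. Hence

$$\|\phi_y\|_2\le C(\eta\ell)^{-d/2},\qquad\|\phi_y\|_4\le C(\eta\ell)^{-3d/4}.$$

The field $U=\omega Du_y$ satisfies $U=\phi_y+HBU$, and $\|B\|\le1-\omega^{-2}$ pointwise. With the bilinear pairing $\langle f,f'\rangle=\int f\cdot f'$, we obtain

$$G_{yz}=\omega^{-1}\ell^d\,\langle\phi_z,(I-HB)^{-1}\phi_y\rangle. \tag{3.2}$$

We next expand $B$ in polynomials. In $\Omega$, put $X=I-g/K^2$, so that $\|X\|\le1-K^{-4}$. The matrix $A$ is a holomorphic function of $X$ on the open unit ball of complex matrices. Let $A=\sum_pA_p(X)$ be its homogeneous expansion. By Cauchy's estimate, $\|A_p\|\le Cq^p$ at the exact data, for a constant $q<1$.

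For an integer $p_0$, define in $\Omega$

$$B_1=I-\omega^{-1}\sum_{p\le p_0}A_p,\qquad B_j=-\omega^{-1}\sum_{(j-1)p_0<p\le jp_0}A_p\quad(j\ge2).$$

Outside $\Omega$, put $B_1=B$ and $B_j=0$ for $j\ge2$. Then $B=\sum_jB_j$. We can choose constants $\zeta_0>1$ close to $1$, and $p_0$ large, so that at the exact data

$$\sum_j\zeta_0^{\,j}\sup\|B_j\|\le1-\omega^{-2}/2.$$

Replace $B$ in (3.2) by $\sum_j\zeta^jB_j$. The result is a holomorphic function of $\zeta$, bounded by $C\eta^{-d}$ for $|\zeta|\le\zeta_0$. Its value at $\zeta=1$ is $G_{yz}$. Let $\Pi_{yz}$ be the sum of its Taylor coefficients up to order $k$, namely

$$\Pi_{yz}=\omega^{-1}\ell^d\sum_{p\ge0}\ \sum_{j_1+\dots+j_p\le k}\langle\phi_z,HB_{j_1}\cdots HB_{j_p}\phi_y\rangle. \tag{3.3}$$

This is a polynomial of degree at most $2p_0k$ in the local coordinates. Cauchy's estimate gives $|\Pi_{yz}-G_{yz}|\le C\eta^{-d}\zeta_0^{-k}$, which is at most $C\eta$ if $c_1$ is small. This proves (i).

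At the complex points in (ii), $X$ is bounded. Thus $B_j$ and its first derivatives in the local coordinates are bounded by $C^j$. The sum (3.3) has $2^k$ terms, each with at most $k$ factors $B_j$. Differentiating one factor with respect to a coordinate $\theta$ gives an integral of the form

$$\int U_1\cdot(\partial_\theta B_j)\,U_2,\qquad\|U_1\|_4\,\|U_2\|_4\le C^k(\eta\ell)^{-3d/2}.$$

The fields $U_1,U_2$ are the same for all coordinates $\theta$. The supports of the functions $\partial_\theta B_j$ have bounded volume and bounded overlap. By the Cauchy–Schwarz inequality,

$$\sum_\theta\Big|\int U_1\cdot(\partial_\theta B_j)U_2\Big|^2\le C^j\int|U_1|^2|U_2|^2\le C^k(\eta\ell)^{-3d}.$$

Take square roots, sum over the terms and factors, and multiply by $\ell^d$ to obtain (ii). $\square$

LEMMA 3.3. *If $c_2$ is small enough, then*

$$\Delta_*:=\max_{y,z}\big|\hat G_{yz}-\gamma(|\varphi(y)-\varphi(z)|/\ell)\big|$$

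*satisfies $\mathbb E\Delta_*\le C\eta$.*

*Proof.* Let $\theta^0$ be the vector of all exact local coordinates, and write $\Pi_{yz}(\theta^0+\xi)=\sum_\alpha a_\alpha\xi^\alpha$. Averaging $|\nabla\Pi_{yz}|^2$ over the torus $|\xi_i|=1$ and using Lemma 3.2(ii) gives

$$\sum_{\alpha\ne0}|a_\alpha|^2\le C^k\eta^{-3d}\ell^{-d}.$$

After Step 1, the errors $\xi_i$ are independent circular complex Gaussians. Their monomials are orthogonal, and $\mathbb E|\xi^\alpha|^2=\alpha!\,(2\sigma^2)^{|\alpha|}$. Since $|\alpha|\le Ck$ and $k\le\log N$,

$$\mathbb E\,|\hat G_{yz}-\Pi_{yz}(\theta^0)|^2\le\big(Ck(1+\sigma^2)\big)^{Ck}\eta^{-3d}\ell^{-d}\le(\sigma+\log N)^{Ck}N^{-1}.$$

For small $c_2$, the right side is at most $N^{-1/2}$, and also $\delta^{-2d}N^{-1/4}\le\eta$. There are at most $C\delta^{-2d}$ pairs $y,z$. Sum their expected errors, and apply Lemmas 3.1 and 3.2(i). $\square$

THEOREM 3.4. *For every $\sigma>0$, every admissible $T$, and all $V_x,t_x$, Algorithm 3.1 satisfies*

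$$\mathbb E\operatorname{dist}(\hat T,T)\le CLe^{-c\kappa}.$$

*In particular, $\mathcal E\le Ce^{-c\kappa}$.*

*Proof.* On the interval used in Step 3, $|\gamma'|\ge c$. The estimated distances are therefore within $C\ell\Delta_*$ of the true ones. Classical scaling takes a nearest positive semidefinite matrix of rank at most $d$. Hence, on each coarse patch, the computed and true centered Gram matrices $\hat S$ and $S$ differ by at most $C\ell^2\Delta_*$.

The Procrustes distance between two centered configurations is at most $\|\hat S^{1/2}-S^{1/2}\|_F$, and $\|\hat S^{1/2}-S^{1/2}\|\le\|\hat S-S\|^{1/2}$. Thus each computed coarse patch is within $C\ell\sqrt{\Delta_*}$ of the image of the true one under some rigid motion.

After a patch is fitted to its parent, their two rigid motions differ by at most $C\ell\sqrt{\Delta_*}$ on the overlap. By (3.1), their orthogonal parts differ by at most $C\sqrt{\Delta_*}$. After $p$ steps from the root, the error relative to the root's motion is therefore at most $Cp^2\ell\sqrt{\Delta_*}$.

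The tree has depth at most $C\delta^{-2}$, and every grid point is within $C\delta L$ of a coarse point. Consequently,

$$\operatorname{dist}(\hat T,T)\le CL\big(\delta^{-2}\sqrt{\Delta_*}+\delta\big).$$

By Lemma 3.3 and $\eta=\delta^6$, the expectation is at most $CL\delta\le CLe^{-c\kappa}$. $\square$

COROLLARY 3.5. *Fix $d$, $w$ and $K>1$ in the model of Definitions 2.1 and 2.2.*

*(i) Let $N\to\infty$ and $\sigma=\sigma_N\ge1$. Then $\mathcal E\to0$ if and only if $\log\sigma=o(\log N)$.*

*(ii) If $\log\sigma\ge\sqrt{\log N}$, then $cN^{-C/\log\sigma}\le\mathcal E\le CN^{-c/\log\sigma}$.*

*(iii) For each sufficiently small $\epsilon>0$ and all $\sigma\ge\sigma(\epsilon)$, we have $\mathcal E\le\epsilon$ if $N\ge\sigma^{C\log(1/\epsilon)}$, and $\mathcal E>\epsilon$ if $N\le\sigma^{c\log(1/\epsilon)}$.*

*Proof.* If $\log\sigma=o(\log N)$, then $\kappa\to\infty$ and Theorem 3.4 applies. Otherwise $\sigma\ge N^a$ along a subsequence, for some $a>0$, and Theorem 2.8 bounds $\mathcal E$ away from zero on that subsequence. This proves (i).

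In (ii), $\kappa$ is comparable to $\log N/\log\sigma$, and $\kappa\le\log\sigma$. The hypothesis of Theorem 2.8 holds for large $N$, and bounded $N$ was treated after Definition 2.2. The two theorems now give (ii).

For the first claim in (iii), $\kappa$ exceeds a large multiple of $\log(1/\epsilon)$ once $\sigma$ is large, so Theorem 3.4 applies. The second claim follows from (ii), whose hypothesis holds once $\log\sigma\ge c\log(1/\epsilon)$. $\square$

**4. Concluding Remarks.** For deformed grids with patches of a fixed size, we have found the exact range of Gaussian noise in which alignment is consistent. Full overlap rules out folds when the data are exact, but folds still limit what can be learned when the data are noisy.

Several questions are not settled here.

1. When $(\log N)^{C_*}\le\sigma<e^{\sqrt{\log N}}$, the exponents in (1.2) differ by a factor of at most order $\log\log N$. For $d\ge2$ and smaller $\sigma$ we prove no lower bound, and the upper bound need not be sharp.
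2. The lower bounds use reflections, so they do not cover patches of known orientation.
3. Algorithm 3.1 uses the grid labels and the value of $\sigma$. An extension to unstructured coverings remains open, as does the cost of evaluating (3.3) numerically.

#### REFERENCES

[1] E. ABBE, L. MASSOULIÉ, A. MONTANARI, A. SLY AND N. SRIVASTAVA, *Group synchronization on grids*, Math. Stat. Learn., 1 (2018), pp. 227–256.

[2] E. ARIAS-CASTRO AND S. VISHWANATH, *Stability of sequential lateration and of stress minimization in the presence of noise*, arXiv:2310.10900.

[3] A. S. BANDEIRA, J. NILES-WEED AND P. RIGOLLET, *Optimal rates of estimation for multi-reference alignment*, Math. Stat. Learn., 2 (2019), pp. 25–75.

[4] P. BAROOAH AND J. P. HESPANHA, *Error scaling laws for linear optimal estimation from relative measurements*, IEEE Trans. Inform. Theory, 55 (2009), pp. 5661–5673.

[5] T. T. CAI AND M. G. LOW, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist., 39 (2011), pp. 1012–1041.

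[6] K. N. CHAUDHURY, Y. KHOO AND A. SINGER, *Global registration of multiple point clouds using semidefinite programming*, SIAM J. Optim., 25 (2015), pp. 468–501.

[7] S. J. GORTLER, C. GOTSMAN, L. LIU AND D. P. THURSTON, *On affine rigidity*, J. Comput. Geom., 4 (2013), pp. 160–181.

[8] D. KOHLI, G. MISHNE AND A. CLONINGER, *Non-degenerate rigid alignment in a patch framework*, arXiv:2303.11620.

[9] R. KOTECKÝ AND D. PREISS, *Cluster expansion for abstract polymer models*, Comm. Math. Phys., 103 (1986), pp. 491–498.

[10] O. LEPSKI, A. NEMIROVSKI AND V. SPOKOINY, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields, 113 (1999), pp. 221–253.

[11] C.-K. LI, R.-C. LI AND Q. YE, *Eigenvalues of an alignment matrix in nonlinear manifold learning*, Commun. Math. Sci., 5 (2007), pp. 313–329.

[12] H. MOULINEC AND P. SUQUET, *A numerical method for computing the overall response of nonlinear composites with complex microstructure*, Comput. Methods Appl. Mech. Engrg., 157 (1998), pp. 69–94.

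[13] T. PUMIR, A. SINGER AND N. BOUMAL, *The generalized orthogonal Procrustes problem in the high noise regime*, arXiv:1907.01145.

[14] L. A. STEFANSKI, *Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models*, Comm. Statist. Theory Methods, 18 (1989), pp. 4335–4358.

[15] E. M. STEIN, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[16] A. B. TSYBAKOV, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] S. R. S. VARADHAN, *On the behavior of the fundamental solution of the heat equation with variable coefficients*, Comm. Pure Appl. Math., 20 (1967), pp. 431–455.

[18] Q. YE, H. ZHA AND R.-C. LI, *Analysis of an alignment algorithm for nonlinear dimensionality reduction*, BIT, 47 (2007), pp. 873–885.

[19] H. ZHA AND Z. ZHANG, *Spectral properties of the alignment matrices in manifold learning*, SIAM Rev., 51 (2009), pp. 545–566.

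[20] Z. ZHANG AND H. ZHA, *Principal manifolds and nonlinear dimensionality reduction via tangent space alignment*, SIAM J. Sci. Comput., 26 (2004), pp. 313–338.
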